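# The Cutting Objective Method Is Not Polynomial under the Usual Step Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ye's cutting objective method runs Karmarkar's algorithm with the current objective value in place of the unknown optimal value. Lustig asked in 1985 whether it is always polynomial. It is shown that it is not, under any step rule that keeps the step length above a positive constant and moves at most a fixed fraction of the way to the boundary. This includes Karmarkar's constant step and the ratio test used in practice. On explicit linear programs of length $L$, started at the analytic center, the method needs at least $2^{L^{\Omega(1)}}$ iterations in exact arithmetic. Under corresponding restrictions on the steps, the bound holds for every primal method that combines the affine scaling direction with a centering term of relative weight at most $n^{-\delta}$, for any fixed $\delta>0$. It does not extend to $\delta=0$.

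Keywords: Linear Programming; Karmarkar's Algorithm; Cutting Objective Method; Centering; Lower Bounds

## Section 0: Introduction

Karmarkar's algorithm [9] needs the optimal objective value. The simplest substitute is the objective value at the current iterate. This is Ye's cutting objective method, which Lustig [10] implemented and found to need few iterations. Lustig reports that Ye had proved convergence, and a polynomial bound for starting points close enough to optimality. He adds that the method "may always be polynomial." Todd and Burrell [13] obtained a polynomial algorithm by maintaining lower bounds instead. The underlying question is how much centering a primal interior method needs.

We answer Lustig's question in the negative for both step rules in his paper. The proof covers every rule whose step length is at least a constant and at most a fixed fraction of the distance to the boundary. It also allows a centering term of either sign and of relative weight up to $n^{-\delta}$. A single linear program defeats all such choices, even if they are made with full knowledge of the problem.

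The closest earlier work is that of Megiddo and Shub [12], who showed that continuous affine scaling trajectories started near the boundary can pass near all vertices of a Klee–Minty cube. Mascarenhas [11] showed that affine scaling can fail to reach the optimum with step fraction 0.999. Lower bounds for path following are due to Deza, Nematollahi and Terlaky [6] and to Allamigeon et al. [1, 2]. They are exponential in the dimension, but use exponentially many constraints or exponentially long coefficients. We know of no published bound for the cutting objective method that is superpolynomial in the input length.

Two difficulties arise. Steps of constant length do not follow the continuous trajectory. Also, a centering term that is negligible in one step is not negligible over exponentially many, so a bad starting point cannot be relied on to remain bad. Our construction uses the first effect to overcome the second. The second-order errors of the steps add up to a linear penalty, and the constraints are arranged so that this penalty pushes the iterates toward a long boundary path faster than centering can pull them away.

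Three ingredients are borrowed. The path comes from repeated folding, as in Ben-Tal and Nemirovski [5]. A repeated constraint positions the analytic center, as in [6]. The bookkeeping is a discrete form of the Legendre coordinates of Bayer and Lagarias [4].

Section 1 states the results and Section 2 constructs the linear program. Section 3 introduces the penalty, Section 4 analyzes the steps, and Section 5 shows that the penalty sustains itself. Section 6 discusses the limits of the result.

## Section 1: Weakly Centered Steps

Consider

$$\text{(LP1)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\quad x\in\mathbf R^n,$$

with optimal value $z^*$. At a feasible $x>0$, let $D=\mathrm{diag}(x)$, let $\Pi$ be the orthogonal projection onto the null space of $AD$, and let $e$ be the vector of ones. The usual primal directions combine the affine scaling direction $-D\Pi Dc$ with the centering direction $D\Pi e$; see Gonzaga [8]. For $\tau>0$ and $\beta<1$ we write such a step as

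$$v=\Pi(\tau Dc-\beta e),\qquad u=v+\beta e,\qquad x_j^+=x_j\,\frac{1-u_j}{1-\beta}.\tag{1}$$

Thus $x^+=x-Dv/(1-\beta)$. We call it an *$(\alpha,\rho,\delta)$-step* if

$$\|v\|\ge\alpha,\qquad \beta\le\rho,\qquad -n\le u_j\le\rho\ \text{ for all } j,\qquad |\beta|\le n^{-\delta}\|v\|.\tag{2}$$

The ratio $|\beta|/\|v\|$ is the relative weight of the centering term.

**Theorem 1** Fix $\alpha>0$, $0<\rho<1$ and $\delta>0$. For every sufficiently large $d$ one can construct, in time polynomial in $d$, a rational linear program

$$\text{(LP0)}\qquad \min\ c^Tx\quad\text{s.t.}\quad A_0x=0,\quad e^Tx=n,\quad x\ge0,$$

with analytic center $e$ and $c^Te>z^*$, such that every sequence of $(\alpha,\rho,\delta)$-steps from $x^1=e$ satisfies

$$c^Tx^k-z^*\ \ge\ 2^{-d^2-1}\,(c^Te-z^*)\qquad\text{for all }k\le2^d.$$

The input length $L$ is polynomial in $d$. Hence $2^{L^{\Omega(1)}}$ steps are needed to gain fewer than $L$ bits of accuracy.

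The projective step of [10], with an estimate $\zeta$ in place of $z^*$, is as follows. Let $c_p$ be the projection of $(Dc,-\zeta)$ onto

$$\{(\tilde u,\tilde\beta):\ AD\tilde u=\tilde\beta b,\ \ e^T\tilde u+\tilde\beta=0\}.$$

Choose $\tilde\tau>0$ so that $(\tilde u,\tilde\beta)=\tilde\tau c_p$ has norm $\alpha_k\sqrt{(n+1)/n}$, and put $x_j^+=x_j(1-\tilde u_j)/(1-\tilde\beta)$. The length $\alpha_k=1$ reaches the sphere inscribed in the simplex. The boundary is reached at the length $\alpha_k^*\ge1$ for which the largest entry of $(\tilde u,\tilde\beta)$ is 1. The cutting objective method takes $\zeta=c^Tx$.

**Lemma 1** Put $\sigma=\tilde\tau(c^Tx-\zeta)/(n+1)$ and $\tilde v=\tilde u-\tilde\beta e$. If $\sigma>-1$, the projective step has the form (1) with

$$v=\frac{\tilde v}{1+\sigma},\qquad u=\frac{\tilde u+\sigma e}{1+\sigma},\qquad \beta=\frac{\tilde\beta+\sigma}{1+\sigma}.$$

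Moreover, $\|\tilde v\|\ge\alpha_k$ and $|\tilde\beta|\le n^{-1/2}\|\tilde v\|$.

**Proof** The rows of $(AD,-b)$ are orthogonal to the vector of ones, so $\tilde u=\tilde\tau(Dc-DA^T\pi)-\sigma e$ for some $\pi$. Since $AD\tilde v=0$, we get $\tilde v=\Pi(\tilde\tau Dc-(\sigma+\tilde\beta)e)$, which gives the first claim. The equation $e^T\tilde u=-\tilde\beta$ gives $\|\tilde v\|^2=\|\tilde u\|^2+(n+2)\tilde\beta^2$ and $e^T\tilde v=-(n+1)\tilde\beta$. Both inequalities follow. ●

**Corollary 1** Fix $\alpha>0$ and $0<\rho<1$. The lower bound of Theorem 1 holds for the cutting objective method with any step lengths $\alpha\le\alpha_k\le\rho\alpha_k^*$. In particular, it holds for $\alpha_k=1/4$ and for the ratio test $\alpha_k=\rho\alpha_k^*$.

**Proof** Here $\sigma=0$. The $n+1$ entries of $(u,\beta)$ are at most $\rho$ and sum to zero, so they are at least $-n$. By Lemma 1, every step is an $(\alpha,\rho,1/2)$-step. ●

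**Corollary 2** Fix $\delta>0$. The lower bound holds for the projective method with $\alpha_k=1/4$ and any estimates satisfying $|c^Tx^k-\zeta_k|\le n^{1-\delta}\|c_p\|$.

**Proof** Here $|\sigma|\le n^{-\delta}/4$, so $|\beta|\le(n^{-1/2}+n^{-\delta})\|v\|$. For large $n$, every step is a $(1/5,\,1/2,\,\min\{\delta/2,1/4\})$-step. ●

The hypothesis $\delta>0$ cannot be dropped from Theorem 1. Gonzaga's potential reduction method [7] takes $v=\beta\Pi g$, where $g=(n+\sqrt n)Dc/(c^Tx-z^*)-e$. If $x^*$ is optimal, then

$$g^T(e-D^{-1}x^*)=\sqrt n+\|D^{-1}x^*\|_1\ge\|e-D^{-1}x^*\|,$$

so $\|\Pi g\|\ge1$. The choice $\|v\|=1/4$ therefore gives $(1/4,1/2,0)$-steps. Each lowers $(n+\sqrt n)\ln(c^Tx-z^*)-\sum\ln x_j$ by a constant, so $O(nq)$ of them gain $q$ bits on (LP0).

## Section 2: The Linear Program

We may assume $\alpha,\delta\le1$. Put

$$S=d(d+1),\qquad \epsilon=d^{-14},\qquad J=Sd^{13},$$

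$$\Lambda=d^{c_0},\qquad P=\Lambda^{c_1},\qquad \Delta_0=P^{c_2},\qquad \Delta_1=\Delta_0^2,\qquad R=\Delta_0^{c_3}.$$

Here $c_0,\dots,c_3$ are sufficiently large integers, chosen in this order, and only $c_3$ depends on $\delta$. An exponent written $O(1)$ is an absolute constant, independent of the $c_i$. Multiplicative constants may depend on $\alpha$ and $\rho$. Throughout, $d$ is large.

**Units.** The variables are $t$, which is to be maximized, and one variable $y_p$ for each *unit* $p$. A unit has a height $H_p$, an affine input $r_p$, and two *side constraints*

$$x_p^{\pm}=y_p\mp H_pr_p\ge0.$$

With $q_0=t$, and $q_i=y_i/H_i$ for the chain units, the units are:

| Unit | Indices | Height | Input | Half-width $h$ |
|---|---|---|---|---|
| chain | $1\le i\le d$ | $\Lambda^{d+1-i}$ | $q_{i-1}-2^{d-i}$ | |
| brake | $1\le i<d,\ 1\le l\le d-i$ | $\Lambda^l$ | $q_i-\Lambda^{-l}$ | |
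| main clock | $1\le j\le J$ | $1$ | $q_d-(j-\frac12)/J$ | $1/(4J)$ |
| starter clock | $0\le l<d^2,\ 1\le j\le J$ | $1$ | $t-1+2^{l+1}-2^l(j-\frac12)/J$ | $2^l/(4J)$ |

Chain units and brakes are called *slow*. They have $S$ side constraints, which we number modulo $S$. The chain creates the long path, the brakes keep consecutive edges comparable in length, and the clocks generate the penalty.

Let $t^1=1-2^{d^2}$. The interval $[t^1,2^d]$ is divided into *sweeps*: the intervals $[1-2^{l+1},1-2^l]$ for $0\le l<d^2$, followed by the unit intervals of $[0,2^d]$. Let $\theta=\theta(t)$ be the length of the sweep containing $t$, taking the right one at a common endpoint. Write $\theta^1=\theta(t^1)$.

Set $y_p=H_p|r_p|$ for the slow units. By induction, $q_i$ becomes the distance from $t$ to the nearest odd multiple of $2^{d-i}$ in $(0,2^d)$. Each input becomes a function of $t$ with slopes $\pm1$, and $|r_p(t)|$ is the distance from $t$ to the nearest zero of $r_p$. The zeros of the slow inputs are distinct and lie within $1/\Lambda$ of the integers $1,\dots,2^d-1$.

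**Cuts.** The *windows* of a clock $a$ are the intervals on which $|r_a(t)|\le h_a$. Each sweep contains $J$ disjoint, evenly spaced windows, in increasing or decreasing order of $j$.

The input of any other clock has a single sign on all windows of $a$. Let $\mathcal F_a$ contain that clock's side constraint of the same sign, for every other clock. Let $\mathcal F_a$ also contain the *gate* of $a$, which is the slow side constraint numbered by the index $j$ of $a$. We say that $a$ *feeds* the units represented in $\mathcal F_a$. Give $a$ a third constraint, its *cut*:

$$x_a^0=y_a-h_a+\epsilon\sum_{i\in\mathcal F_a}x_i\ge0.$$

There are now $m=O(d^{17})$ constraints, with slacks $x_1,\dots,x_m$. We write $i\in p$ if constraint $i$ belongs to unit $p$.

A window is *live* if the gate vanishes on it, and *dead* otherwise. Divide each sweep into $J/S$ equal *blocks*. In each block, every slow unit is fed by the clock of exactly one live window. Each sweep has $J/2$ live windows.

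**The path.** Put $y_a=h_a$ in the live windows of $a$, and $y_a=|r_a|$ elsewhere. This completes a piecewise linear path over $[t^1,2^d]$, whose slacks we denote by $\phi_i(t)$.

The *breakpoints* are the zeros of slow inputs, the centers of dead windows and the ends of live windows. Each has the corresponding unit as its *owner*. The breakpoints divide $[t^1,2^d]$ into *edges*. A constraint is *loose* at a breakpoint $V$ if $\phi_i(V)>0$.

**Lemma 2** Let $V$ be a breakpoint whose owner has height $H$.

(a) Inside an edge, one constraint of each unit vanishes (the *active* one) and all others are positive. At $V$ only the owner changes its active constraint, from one called *out* to one called *in*. The slope of $\phi_{\rm in}$ just left of $V$ lies in $[-2H,-H]$. The slope of $\phi_{\rm out}$ just right of $V$ lies in $[H,2H]$. A constraint active on neither adjacent edge is loose at $V$.

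(b) An edge adjacent to $V$ has length $\ell$ with $\theta(V)/(8J)\le H\ell\le\Lambda\theta(V)$.

(c) If $V$ is a nearest breakpoint to $t$ and $i$ is loose at $V$, then $\phi_i(t)\ge\theta/\Lambda$.

(d) On an edge of length $\ell$, $|\phi_i'|\,\ell\le\Lambda^{O(1)}(\phi_i(t)+\theta)$.

(e) $\phi_i(t)\le\phi_i(t^1)+\Lambda\theta^1$.

**Proof** (a) The cut of $a$ vanishes in its live windows, and its slack is at least $|r_a|-h_a$ everywhere. A point within $h_a/2$ of a dead window is at distance at least $h_a/4$ from all slow zeros. There the gate has slack at least $\Lambda h_a/4$, so the cut has slack at least $h_a$. The remaining assertions are read off from the definitions.

(b) Around a zero of the $i$th chain input, the slow breakpoints have offsets $0,\pm\Lambda^{-(d-i)},\dots,\pm\Lambda^{-1}$. Their heights are $\Lambda^{d+1-i},\Lambda^{d-i},\dots,\Lambda$, respectively. An edge adjacent to a clock breakpoint $V$ has length between $\theta(V)/(8J)$ and $2\theta(V)/J$. These facts give (b).

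(c) Let $V'\ne V$ be a breakpoint with height $H'$. Then $|t-V'|$ is at least half the length of an edge adjacent to $V'$, so $H'|t-V'|\ge\theta(V')/(16J)$. If $\theta(V')<\theta/2$, a sweep of length $\theta/2$ lies between $t$ and $V'$. In either case $H'|t-V'|\ge\theta/(32J)$.

The slack of a side constraint of $p$ is at least $H_p$ times the distance to its zero set. The nearest point of that set is a breakpoint owned by $p$, so the estimate applies. The same argument works for a cut whose nearest window is live. If the nearest window is dead, the proof of (a) bounds the slack below by both $h_a/2$ and the distance to the window. The same two cases for $\theta$ then finish the proof.

(d) A side constraint of $p$ has $|\phi_i'|\le2H_p$. If it vanishes at exactly one end of the edge, then $p$ owns that end and (b) applies. If it vanishes at neither end, its zero set lies beyond a neighboring edge, whose length is at least $\ell/(8J\Lambda)$. For a cut $i$ of clock $a$, use $|\phi_i'|\le1+\epsilon\sum_{j\in\mathcal F_a}|\phi_j'|$ and $\epsilon\sum_{j\in\mathcal F_a}\phi_j\le\phi_i+\theta$.

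(e) The side slacks of clocks are $O(\theta^1)$. Slow slacks are nonincreasing for $t\le0$, and at most $2^{d+1}\Lambda^d\le\theta^1$ for $t\ge0$. The bound for cuts follows from their definition. ●

Call $g\in\mathbf R^m$ *balanced* if $\sum g_ix_i$ does not depend on $y$. Define

$$\mu_p(g)=\sum_{i\in p}g_i+\epsilon\sum_{a\text{ feeds }p}g_a^0,$$

where $g_a^0$ is the entry belonging to the cut of $a$.

**Lemma 3** If $g$ is balanced, then

$$|\mu_p(g)|\le(m/\Lambda)\|g\|_1.\tag{3}$$

Fix an edge, extend each $\phi_i$ affinely from it, and let $\xi_p$ be the slack of the active constraint of $p$. Then $(t,\xi)$ are affine coordinates, and

$$x_i=\phi_i(t)+\sum_pT_{ip}\xi_p,\qquad \sum_p|T_{ip}|=O(m^2).\tag{4}$$

**Proof** The function $H_pr_p$ involves at most one $y$ variable. That variable belongs to an earlier chain unit and has coefficient at most $1/\Lambda$. Apart from these terms, the coefficient of $y_p$ in $\sum g_ix_i$ is $\mu_p(g)$. This proves (3).

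For fixed $t$, solve successively for $y$ in terms of $\xi$. A unit with an active side constraint deviates from the path by at most $2\|\xi\|_\infty$. If the cut of $a$ is active, so is every member of $\mathcal F_a$, and $y_a$ deviates by at most $m\|\xi\|_\infty$. The $y$ coefficients of each constraint have total size $O(m)$, which gives (4). ●

**The starting point.** On the first edge take $t=t^1$ and $\xi_p=\theta^1/\Delta_1$ for all $p$. Let $x_i^1$ be the resulting slacks. By Lemmas 2 and 3, the inactive ones satisfy $x_i^1\ge\phi_i(t^1)/2\ge\theta^1/(2\Lambda)$. Define

$$x_*=1+\frac1R\Big(m-\sum_{i\le m}x_i/x_i^1\Big).$$

The linear program is

$$\text{(LP2)}\qquad \min\ -t\quad\text{s.t.}\quad x_i\ge0\ \ (i\le m),\qquad x_*\ge0\ \ (\text{repeated }R\text{ times}).$$

Take as variables the $m$ ratios $x_i/x_i^1$ and the $R$ copies of $x_*$, so that $n=m+R$. They determine $(t,y)$, sum to $n$, and all equal 1 at the start. Gaussian elimination therefore puts (LP2) in the form (LP0) in polynomial time. By the arithmetic-geometric mean inequality, $e$ is the analytic center.

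By Lemma 2(e) the whole path is feasible, so the maximum of $t$ is at least $2^d$. Step (1) is invariant under column scaling, and we continue to use the unscaled slacks.

## Section 3: The Accumulated Penalty

Fix any sequence of $(\alpha,\rho,\delta)$-steps. A dot denotes the derivative in the direction $-Dv$, so $\dot x_i=-v_ix_i$. All copies of $x_*$ share the same entries $u_*$ and $v_*$. Put $\lambda^1=1$ and $\lambda^+=(1-\beta)\lambda$. For $i\le m$ define

$$s_i=\frac1{\lambda x_i},\qquad f_i=s_iu_i,\qquad \eta_i=\frac{s_iu_i^2}{1-u_i},\qquad \gamma_i=\frac{u_*}{\lambda x_*x_i^1}.$$

We call $\eta_i$ the *error* of the step on constraint $i$. By (1) and (2),

$$s_i^+=\frac{s_i}{1-u_i}=s_i+f_i+\eta_i,\qquad 0\le\eta_i\le\frac{|f_i|}{1-\rho}.\tag{5}$$

The vector $u-\tau Dc$ is orthogonal to the null space of $AD$. Hence every displacement $(\mathrm dt,\mathrm dy)$ satisfies

$$\sum_{i\le m}(f_i-\gamma_i)\,\mathrm dx_i=-(\tau/\lambda)\,\mathrm dt.\tag{6}$$

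In particular, $f-\gamma$ is balanced. With sums over all earlier steps, put

$$E=s^1+\sum\eta,\qquad w=E+\sum\gamma.$$

Then **$s-w$ is balanced at every iterate**. In other words, among points with the same $t$, the iterate minimizes $\lambda w^Tx-\sum_{i\le m}\ln x_i$. This is the penalty mentioned in the introduction.

Define

$$W_p=\sum_{i\in p}E_i,\qquad M_p=\mu_p(E),\qquad G=\frac{\Delta_1}{\theta^1}+\epsilon\sum_aE_a^0,\qquad \Delta=\lambda G\theta.$$

The first three quantities never decrease. We always have $M_p\le W_p+G$. We also have $M_a\ge G$ for every clock $a$, since all other clocks feed it.

An iterate is *trapped* if $t^1\le t\le2^d-1$ and

$$\text{(I1)}\ \ G/d^4\le M_p\le dG\ \text{ for all }p,\qquad \text{(I2)}\ \ \|w-E\|_1\le G/\Lambda,\qquad \text{(I3)}\ \ \Delta\ge\Delta_0.$$

The first iterate is trapped, because there $M_p=(1+o(1))G$, $w=E$ and $\Delta\ge\Delta_1$.

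**Lemma 4** At a trapped iterate, let $V$ be a nearest breakpoint. Put $U=\max_{i\le m}|u_i|$ and $\nu=R^{-\delta/2}$.

(a) $|x_i-\phi_i(t)|\le\Lambda\theta/\Delta$ for all $i\le m$. If $i$ is loose at $V$, then $x_i\ge\theta/(2\Lambda)$ and $s_i\le2\Lambda G/\Delta$.

(b) The sum of $s_i$ over the constraints of $p$ that vanish at $V$ lies in $[M_p/2,\,2M_p]$.

(c) The next step has $\dot t>0$, $\ \sum_{i\le m}u_i^2\ge\alpha^2/4$, $\ |\beta|\le\nu U$, and $|\gamma_i|\le U\min\{s_i,G/\Delta\}$. On an edge containing $t$,

$$\dot x_i=\phi_i'\,\dot t+O(\Lambda^2U\theta/\Delta).\tag{7}$$

**Proof** (a) Use (4) on an edge containing $t$. Let $\bar w$ have the entry $\bar w_p=\sum_iw_iT_{ip}$ at the active constraint of $p$, and zeros elsewhere. Then $w-\bar w$ is balanced. Since $\|w\|_1\le2mdG$, (3) gives

$$\mu_p(\bar w)=M_p+O(m^4dG/\Lambda).$$

At most one cut is active. This equation for its own clock shows that its entry has size at most $2dG$. Since $\epsilon d=o(d^{-4})$, it follows that $\bar w_p\ge G/(2d^4)$ for every $p$. As $s-\bar w$ is balanced,

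$$\sum_p\bar w_p\xi_p=s^T(x-\phi(t))\le m/\lambda.$$

Thus $\xi_p\le2md^4\theta/\Delta$. Now apply (4) and Lemma 2(c).

(b) Apply (3) to $s-w$ and sum over $p$. Since $\|s\|_1\le\sum_p\mu_p(s)$, we get $\|s\|_1\le2mdG$, and then $\mu_p(s)=(1+o(1))M_p$. Loose constraints contribute $o(G/d^4)$ to $\mu_p(s)$. The only cut that can vanish at $V$ belongs to the owner, so (b) holds for the owner. That cut then contributes at most $2\epsilon dG$ to any other $\mu_p(s)$, which proves (b) for the other units.

(c) By (a) and Lemma 2(e), $\kappa=\sum_{i\le m}x_i/x_i^1$ is at most $\Lambda^{O(1)}\Delta_1$. Hence $1/2\le x_*\le2$ and $R|v_*|\le2\kappa\|v\|$. So $|e^Tv|\le(m+2\kappa)\|v\|$, and (2) gives

$$\tau\dot t=\|v\|^2+\beta e^Tv>0.$$

The same estimates give $\sum_{i\le m}u_i^2=(1+o(1))\|v\|^2$ and $|\beta|,|u_*|\le\nu U$. The bound on $\gamma_i$ follows from $1/x_i^1\le\min\{\kappa/x_i,\ \Delta_1/\theta\}$. Finally, $|\dot\xi_p|\le2U\xi_p$, so (4) and (a) give (7). ●

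## Section 4: Movement along the Path

A trapped iterate is *near* a breakpoint $V$ of height $H$ if $H|t-V|\le\theta(V)/P$. It is *far* if it is near no breakpoint. By Lemma 2(b), the near zones are disjoint and $\theta$ is constant on each.

**Lemma 5** A step from a far iterate on an edge of length $\ell$ satisfies

$$U\le P^{O(1)},\qquad t^+-t\ge\ell/P^{O(1)},\qquad \|\eta\|_1+\|\gamma\|_1\le P^{O(1)}G/\Delta.$$

Also, $|u_i|\le1/2$ for every active $i$.

**Proof** Inactive constraints have $x_i\ge\phi_i(t)/2\ge\theta/(4P)$, so $s_i\le4PG/\Delta$. By Lemma 4(b), active constraints have $s_i\ge G/(4d^4)$.

Since $f-\gamma$ is balanced, its active entry for $p$ equals $-\sum_{i\text{ inactive}}T_{ip}(f_i-\gamma_i)$. Therefore

$$\|f\|_1\le P^{O(1)}UG/\Delta,\qquad |u_i|\le P^{O(1)}U/\Delta\quad(i\text{ active}).\tag{8}$$

So $U$ is attained at an inactive constraint $j$, and $|\dot x_j|\ge Ux_j/2$. By (7) and Lemma 2(d), $\dot t\ge U\ell/P^{O(1)}$.

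Let $i$ be the in-constraint at the right end of the edge. Then $\phi_i'<0$ and $x_i\le2|\phi_i'|\ell$, so (7) gives

$$u_i=-\dot x_i/x_i+\beta\ge U/P^{O(1)}.$$

Since $u_i<1$, we obtain $U\le P^{O(1)}$, and hence $|\beta|\le1/2$. The other claims follow from (5), (8), Lemma 4(c), $U\ge\alpha/(2\sqrt m)$ and $t^+-t=\dot t/(1-\beta)$. ●

**Lemma 6** In a step from an iterate near $V$, put $F=f_{\rm in}$. Then

$$F>0,\qquad F/2\le-f_{\rm out}\le2F,\qquad U=\max\{u_{\rm in},|u_{\rm out}|\}\ge\alpha/4.$$

The other constraints vanishing at $V$ have $|f_i|\le3\epsilon F$ and $|u_i|\le1/2$. Loose constraints have $|f_i|=O(\Lambda F/P)$. All constraints have $|\gamma_i|=O(F/P)$.

**Proof** We have $x_{\rm in},x_{\rm out}\le3\theta/P$. With Lemma 4(b), this gives

$$PG/(3\Delta)\le s_{\rm in},\,s_{\rm out}\le2dG.\tag{9}$$

Let $F^*=\max\{|f_{\rm in}|,|f_{\rm out}|\}$. Applying (3) to $f-\gamma$ gives

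$$|f_{\rm in}+f_{\rm out}|\le\chi,\qquad |f_i|\le\epsilon F^*+\chi\tag{10}$$

for the other constraints $i$ vanishing at $V$, where $\chi=O(m\Lambda UG/\Delta+m\|f\|_1/\Lambda)$. Summing these bounds to estimate $\|f\|_1$, we may take

$$\chi=O(m\Lambda UG/\Delta+m^2F^*/\Lambda).$$

These other constraints have $s_i\ge G/(2d^4)$, and $F^*\le2dGU$. So they satisfy $|u_i|=O(\epsilon d^5U)$.

On an edge containing $t$, let $j$ be whichever of in and out is inactive. Equation (7) for $j$ gives $H\dot t=O(U\theta/P)$, so $\dot t\le\Lambda U\ell/P$. By (7) and Lemma 2(c,d), loose constraints have $|u_i|\le\Lambda^{O(1)}U/P$.

Since $m\epsilon^2d^{10}=O(1/d)$, the squares of all $u_i$ with $i\le m$, other than $u_{\rm in}$ and $u_{\rm out}$, sum to $o(U^2)$. Hence $U$ is attained at in or out, and Lemma 4(c) gives $U\ge\alpha/4$. By (9),

$$UG/\Delta\le3F^*/P.\tag{11}$$

It follows that $\chi\le\epsilon F^*$. So $f_{\rm in}$ and $f_{\rm out}$ have opposite signs and nearly equal size.

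To find the signs, apply (6) to the direction of the edge:

$$\sum_i(f_i-\gamma_i)\phi_i'<0.$$

Active constraints contribute zero. Each loose constraint contributes at most $2Us_i|\phi_i'|\le\Lambda^{O(1)}U/(\lambda\ell)$ in absolute value. By (11) and Lemma 2(a,b), the term for $j$ has the sign of $f_j\phi_j'$ and size at least $UP/(48J\lambda\ell)$. It dominates the sum, so $f_j\phi_j'<0$. This means $f_{\rm in}>0>f_{\rm out}$.

The remaining bounds follow from (10), (11), Lemma 4 and $F\le s_{\rm in}\le2dG$. ●

**Lemma 7** Suppose an iterate is far on the edge ending at a breakpoint $V'$, or is near the breakpoint preceding $V'$. Let $i$ be the in-constraint of $V'$. Then $t^+<V'$ and $s_i^+\le P^{O(1)}G/\Delta_0$.

**Proof** Use the coordinates $\xi$ of the edge ending at $V'$. Before the step, $\max_p\xi_p/x_i$ is at most $4P\Lambda/\Delta$ in the first case and at most $6\Lambda/P$ in the second. By Lemmas 5 and 6, the active constraints of this edge have $u\ge-1/2$. The step therefore multiplies this ratio by at most $2/(1-\rho)$.

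By (4), the affine extension of $\phi_i$ is positive at $t^+$, so $t^+<V'$. The last claim follows from $s_i\le4PG/\Delta$ and (5). ●

Thus no breakpoint is skipped. The steps from iterates near $V$ are consecutive, and we call them the *passage* at $V$.

**Lemma 8** Let a passage at $V$, with owner $p$, begin with $M_p=M$ and $G=G_0$.

(a) Over any initial part of the passage, $\sum F\le CM$, where $C=d^{o(1)}$ is independent of the passage.

(b) Suppose $V$ is the right end of a live window of $p$, and the first iterate after the passage is trapped. Then the passage increases $E_p^0$ by at least $\alpha G_0/80$.

**Proof** (a) By (5), it suffices to bound the final value of $s_{\rm in}$. During the passage $s_{\rm out}$ decreases from at most $2M$, and $\omega=s_{\rm in}/s_{\rm out}$ increases. A step starting with $\omega\le3$ ends with $s_{\rm in}\le6M/(1-\rho)$. Initially $s_{\rm in}\le 2M$.

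Write $u=u_{\rm in}$. Each step multiplies $s_{\rm in}$ by at most $\exp(u/(1-\rho))$. By Lemma 6 and (2),

$$u\omega/2\le|u_{\rm out}|\le n,\qquad \omega^+\ge\omega(1+u\omega/2).$$

If $3<\omega\le n$, concavity gives $\ln(1+u\omega/2)\ge u\ln(1+\omega/2)\ge(u/2)\ln\omega$. So $\ln\ln\omega$ increases by at least $u/4$, and the values of $u$ in these steps sum to at most $4\ln\ln n+1$.

If $\omega>n$, then $1/\omega$ decreases by at least $u/(2n+2)$. The values of $u$ in these steps sum to at most 4. Hence we may take $C=O((\ln n)^{4/(1-\rho)})=d^{o(1)}$.

(b) Here the out-constraint is the cut. By Lemmas 7 and 4(b), the passage starts with $s_{\rm out}\ge M/3\ge G_0/3$. By (a) and Lemma 6, it increases $G$ by $O(\epsilon CdG_0)\le G_0$. At the following iterate $\phi_{\rm out}\ge\theta/P$, so Lemma 4(a) gives $s_{\rm out}\le G_0/100$.

Consider the steps that end with $s_{\rm out}<G_0/8$. Together they decrease $s_{\rm out}$ by at least $G_0/10$. If such a step starts with $s_{\rm out}\le s_{\rm in}$, Lemma 6 gives $|u_{\rm out}|\ge U/2\ge\alpha/8$. Otherwise it starts with $s_{\rm out}\ge G_0/4$, by Lemma 4(b), and so $|u_{\rm out}|\ge1$. The identity

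$$\eta_{\rm out}=|u_{\rm out}|\,(s_{\rm out}-s_{\rm out}^+)$$

completes the proof. ●

Call an error *minor* unless it occurs on the in- or out-constraint during a passage. Consider the far steps on one edge together with one passage, possibly incomplete, and let $G$ be the value afterward. Then:

- **(E1)** The minor errors on the constraints of any one unit total at most $\epsilon^2d^7G$.
- **(E2)** The minor errors on all cuts, together with $\sum\|\gamma\|_1$, total at most $G/\Lambda^2$.

Indeed, by Lemma 5 there are $P^{O(1)}$ far steps, contributing $P^{O(1)}G/\Delta_0$ in all. In the passage, Lemma 8(a) gives $\sum F\le CdG$. By Lemma 6, loose constraints and $\gamma$ then contribute $\Lambda^{O(1)}G/P$. The remaining minor errors are on side constraints, and each satisfies $\eta_i\le2f_i^2/s_i=O(\epsilon^2d^5F)$.

## Section 5: Proof of the Lower Bound

**Lemma 9** If iterates $1,\dots,k$ are trapped, then iterate $k+1$ satisfies (I1), (I2) and (I3).

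**Proof** Assign each step to the block and sweep in which it starts. Call a block or sweep *finished* if it precedes the one containing $t^k$. Lemma 8(b) applies to every live window in a finished block. Each such window multiplies $G$ by at least $1+\epsilon\alpha/80$. Since $\epsilon J=d+1$,

$$\text{each finished sweep multiplies }G\text{ by at least }\exp(\alpha d/200).\tag{12}$$

A sweep meets $O(J)$ edges and near zones, and a block meets $O(d^2)$.

*Condition (I2).* Sum (E2) over the run. By (12), the contributions of earlier sweeps decrease geometrically. So $\|w-E\|_1=O(JG/\Lambda^2)\le G/\Lambda$.

*The lower bound in (I1).* For clocks, $M_p\ge G$. Now let $p$ be slow, and consider a block that begins with $G=G_0$. By Lemma 8(a) and (E2), its steps up to step $k$ increase $G$ by at most $\epsilon d^{3+o(1)}G_0=o(G_0)$.

If the block is finished, it contains a live window that feeds $p$, so it increases $M_p$ by at least $\epsilon\alpha G_0/80$. Summing over finished blocks gives $M_p\ge G/d^{3+o(1)}$ at the start of the current block. Hence $M_p\ge G/d^4$ at iterate $k+1$.

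*The upper bound in (I1).* Let $G$ be the value at iterate $k+1$. Consider the period since the start of the previous sweep, or the whole run if no sweep is finished. At the start of this period $W_p\le2G$, by (I1) and (12) or by the initial values. By (E1), minor errors during the period add $O(J\epsilon^2d^7G)=o(G)$ to $W_p$.

Unit $p$ owns at most four passages that meet this period. By Lemma 8(a), each adds at most $O(C)(W_p+G)$ to $W_p$. Here $W_p$ is evaluated at the start of the passage or of the period, whichever is later. Therefore

$$M_p\le W_p+G=O(C^4)\,G\le dG.$$

*Condition (I3).* First consider the steps that start with $\Delta<\Delta_1$. For near steps of this kind, (9) gives $1/(2d\Delta_1)\le\omega\le2d\Delta_1$, and Lemma 6 gives $U\le4d\Delta_1$. Every near step multiplies $\omega$ by at least $1+\alpha/4$, so each passage has $O(\ln\Delta_1)$ steps of this kind. Far steps are bounded by Lemma 5. Within one sweep, the steps starting with $\Delta<\Delta_1$ therefore satisfy

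$$\sum|\beta|\le\nu\sum U\le R^{-\delta/2}\Delta_0^{O(1)}\le1/2.$$

Any collection of them multiplies $\lambda$ by at least $1/2$.

Let $k_0\le k$ be the last index with $\Delta\ge\Delta_1$; the first iterate shows that there is one. Suppose iterates $k_0,\dots,k$ meet $N$ sweeps. From iterate $k_0$ to iterate $k+1$:

- $\lambda$ is multiplied by at least $(1-\rho)2^{-N}$;
- $\theta$ is multiplied by at least $2^{-N}$, by Lemma 7;
- $G$ is multiplied by at least $4^{N-2}$, by (12).

So at iterate $k+1$ we have $\Delta\ge(1-\rho)\Delta_1/16\ge\Delta_0$. ●

**Proof of Theorem 1** By Lemmas 4(c) and 9, $t$ increases and the iterates remain trapped until $t>2^d-1$. There are more than $2^d$ breakpoints below $2^d-1$. By Lemma 7, passing each of them requires a separate near iterate. Hence $t^k\le2^d-1$ for all $k\le2^d$.

The maximum $t^*$ of $t$ is at least $2^d$. For these $k$,

$$\frac{c^Tx^k-z^*}{c^Te-z^*}=\frac{t^*-t^k}{t^*-t^1}\ge\frac1{2^d-t^1}\ge2^{-d^2-1}.\qquad ●$$

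## Section 6: Conclusions

With the exact optimal value and step length $1/4$, Karmarkar's algorithm gains $q$ bits on these linear programs in $O(nq)$ iterations. With the current objective value in its place, the same algorithm from the same point is not polynomial. The ratio test does not repair this. Neither does any centering of polynomially small weight, within the step restrictions (2).

The exponent in $2^{L^{\Omega(1)}}$ is small, and the examples contain a heavily repeated constraint. They are therefore consistent with the low iteration counts observed in [10]. The proof does not cover step lengths that tend to zero or step fractions that tend to one. It also leaves open the range of centering weights that tend to zero more slowly than every power of $n$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," SIAM Journal on Applied Algebra and Geometry, Vol. 2 (2018).

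[2] X. Allamigeon, S. Gaubert and N. Vandame, "No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial," arXiv:2201.02186 (2022).

[3] Y. Ye, "A Large Group of Projections for Linear Programming – Cutting and K-Projective Methods," dissertation in progress, Stanford University (1985). The source of the cutting objective method, as cited in [10].

[4] D.A. Bayer and J.C. Lagarias, "The Nonlinear Geometry of Linear Programming, I and II," Transactions of the American Mathematical Society, Vol. 314 (1989).

[5] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Mathematics of Operations Research, Vol. 26 (2001).

[6] A. Deza, E. Nematollahi and T. Terlaky, "How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds," Mathematical Programming, Vol. 113 (2008).

[7] C.C. Gonzaga, "Polynomial Affine Algorithms for Linear Programming," Mathematical Programming, Vol. 49 (1990).

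[8] C.C. Gonzaga, "Search Directions for Interior Linear-Programming Methods," Algorithmica, Vol. 6 (1991).

[9] N. Karmarkar, "A New Polynomial-Time Algorithm for Linear Programming," Combinatorica, Vol. 4 (1984).

[10] I.J. Lustig, "A Practical Approach to Karmarkar's Algorithm," Technical Report SOL 85-5, Stanford University (1985).

[11] W.F. Mascarenhas, "The Affine Scaling Algorithm Fails for Stepsize 0.999," SIAM Journal on Optimization, Vol. 7 (1997).

[12] N. Megiddo and M. Shub, "Boundary Behavior of Interior Point Algorithms in Linear Programming," Mathematics of Operations Research, Vol. 14 (1989).

[13] M.J. Todd and B.P. Burrell, "An Extension of Karmarkar's Algorithm for Linear Programming Using Dual Variables," Algorithmica, Vol. 1 (1986).
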